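\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Optimal Causal Annotations: A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:} When outcomes must be bought from expert annotators, a pilot batch can guide the choice of further labels. Nwankwo, Goldkind, and Zhou show that the pooled doubly robust estimator from such a design is asymptotically normal, with the smallest variance that the pilot leaves attainable. Their proof uses an intermediate estimator, a term-by-term expansion in the nuisance errors, a triangular-array limit theorem, and a VC chaining bound. We ask whether these are needed.

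\smallskip
\noindent\textbf{Methodology/results:} We give a proof that uses none of them. One exact identity gives the bias. Monotonicity in the scalar that enforces the budget gives both the consistency of the design and the bound on the random error. The proof needs only second moments, and it drops the VC and weak-dependence assumptions. A separate argument, which does use the VC assumption, handles a dependence between folds that refitting can create and that the original proof does not address.

\smallskip
\noindent\textbf{Managerial implications:} One budget can be enforced across all folds at no first-order cost. If labels are drawn with the same out-of-fold rule that supplies the weights, the variance model behind that rule may converge arbitrarily slowly.
\end{abstract}

\section{Introduction}

Many organizations record covariates and treatments for every client, while the outcome of interest sits in text that only an expert can code reliably. With a limited number of expert labels, the precision of a causal estimate depends on which records are chosen. The best choice depends on outcome variances, which are unknown until some labels have been bought.

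\citet{ngz}, henceforth NGZ, resolve this with two batches. A pilot is used to estimate the best annotation probabilities. The second batch is then sampled so that the two batches together follow those probabilities, and all records enter one augmented inverse-propensity weighted (AIPW) estimator. Their main theorem states that this estimator is asymptotically normal with the best attainable variance. The difficulty is dependence. Second-batch labels depend on pilot outcomes, and all the weights involve a budget multiplier computed from the whole sample.

Our starting point is that \emph{raising the multiplier never lowers an annotation probability}. The empirical budget is therefore monotone, and the ordinary law of large numbers traps the multiplier in an interval. Each unit's score is a difference of two monotone functions of the multiplier, so its fluctuations over that interval are controlled by the two endpoints.

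This yields three things. The first is a short proof of the theorem (Theorem~\ref{thm:clt}), consisting of two steps and two one-paragraph lemmas. The second is a weaker set of hypotheses. In particular, the design needs a convergence rate only to the extent that the sampling and weighting probabilities differ. The third is a treatment of outcome models refitted on labels that were chosen using the evaluation fold (Proposition~\ref{prop:refit}).

Section~\ref{sec:related} compares the argument with earlier ones. Sections~\ref{sec:setup} and~\ref{sec:method} define the model and the estimator, and Section~\ref{sec:analysis} states the results. The complete proof of the main theorem is in Appendices~\ref{app:main} and~\ref{app:lemmas}.

\section{Related work}\label{sec:related}

The allocation rule is a version of that of \citet{neyman}. Learning it from a pilot and pooling the batches goes back to \citet{hahn}, who assign treatments given discrete covariates. \citet{liowen} allow general covariates through the convergent split batch adaptive experiment (CSBAE), in which each cross-fitting fold runs its own independent experiment. They require more than two moments and an $O_p(n^{-1/4})$ rate for the design. \citet{chae} carry the independent-fold scheme over to annotation for off-policy evaluation. They apply a central limit theorem batch by batch, as we do. \citet{lisimchi} show that the average assignment probability determines the efficiency benchmark in general sequential experiments.

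The closest proof is that of NGZ. It first replaces the realized labels by labels from the limiting design. It then expands the resulting intermediate estimator into three error terms, bounds each, and applies the Lindeberg--Feller theorem. Consistency of the design is a further lemma, proved with a VC chaining bound and uniform convergence of the budget map. We keep the device, used by both NGZ and \citet{liowen}, of generating the assignments from uniform variables. The cancellation between batches in our bias calculation also appears in NGZ, for one of their three terms.

Martingale arguments give short proofs when each unit is weighted by a probability fixed before its own draw \citep{kato,cook,zrnic,wang}; see also \citet{kluger} on multiwave sampling. Those results concern different estimators. Here a pilot unit's weight is computed only after the pilot has been labeled.

Our tools are classical. Splitting a cross-fitted error into its mean and its fluctuation is the method of \citet{dml}, and the product form of the mean is the double robustness of the estimator of \citet{rrz}. Lemma~\ref{lem:mono} is an elementary maximal inequality for monotone processes; compare \citet[Example~2.11.16]{vdvw}. Lemma~\ref{lem:bracket} uses the usual argument for monotone estimating equations \citep[Lemma~5.10]{vdv}. What we add is the reduction of the theorem to these two uses of monotonicity.

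\section{Problem setup}\label{sec:setup}

There are $n$ i.i.d.\ units with covariates $X$, treatment $Z\in\{0,1\}$, and outcome $Y=Y(Z)$. We always see $W=(Z,X)$, and we see $Y$ only if the unit is annotated, written $R=1$. The target is $\tau=\E[Y(1)-Y(0)]$. Let
\[
e_z(X)=\Pr(Z=z\mid X),\qquad \mu_z(X)=\E[Y\mid Z=z,X],\qquad \sigma_z^2(X)=\Var[Y\mid Z=z,X].
\]

\begin{assumption}[Ignorability, positivity, and moments]\label{as:id}
For $z\in\{0,1\}$, $Y(z)$ is independent of $Z$ given $X$, $\E[Y(z)^2]<\infty$, and $e_z(X)\ge\epsilon>0$.
\end{assumption}

\textbf{Batch allocation setup.} Independently of the data, the units are divided into \emph{blocks} $\I_{t,k}$, indexed by a batch $t\in\{1,2\}$ and a fold $k\le K$, with $K$ fixed. Fold $k$ is $\I_k=\I_{1,k}\cup\I_{2,k}$. The first batch holds a fraction $\kappa_n$ of the units and is annotated with a fixed probability $\pi_1(W)\ge\epsilon$.

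\begin{assumption}[Proportional asymptotic]\label{as:prop}
$\kappa_n\to\kappa\in(0,1)$, $|\I_k|\asymp n$, and $|\I_{1,k}|=\kappa_n|\I_k|+O(1)$.
\end{assumption}

Give each unit an independent uniform \emph{seed} $U$ on $(0,1)$. Annotating with probability $p$ means setting $R=\one[U\le p]$, so annotation is ignorable by construction. The vectors $O_i=(W_i,Y_i,U_i)$ are i.i.d.\ whatever the design; call their law $P$. Both $Pf$ and $\norm{f}=(Pf^2)^{1/2}$ integrate over a fresh $O$, with all fitted quantities held fixed.

\section{Method}\label{sec:method}

This section restates the design and estimator of NGZ.

\paragraph{Recap: the AIPW score.} We keep the probability $p$ that draws a label separate from the probability $\pi$ that weights it. For working models $\bar\mu$ and $\bar e$, define
\[
\psi_z(O;\bar\mu,\bar e,\pi,p)=\bar\mu(X)+\frac{\one[Z=z]\,\one[U\le p(W)]\,\{Y-\bar\mu(X)\}}{\bar e(X)\,\pi(W)}.
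\]
Subject to the budget $P\pi\le B$, the design aims to minimize
\[
V(\pi)=\Var[\mu_1(X)-\mu_0(X)]+\sum_{z\in\{0,1\}}\E\left[\frac{\sigma_z^2(X)}{e_z(X)\,\pi(z,X)}\right].
\]

\paragraph{Characterizing the optimal probabilities.} Put $s(W)=\sigma_Z(X)/e_Z(X)$ and $[v]_\ell^u=\min\{u,\max\{\ell,v\}\}$. We read $0/0$ as $0$.

\begin{theorem}[Optimal annotation probabilities; NGZ]\label{thm:opt}
Let $0\le\ell\le u\le1$ be functions of $W$. If $c>0$ satisfies $P[cs]_\ell^u=B$, then $[cs]_\ell^u$ minimizes $V(\pi)$ subject to $\ell\le\pi\le u$ and $P\pi\le B$.
\end{theorem}

With $\ell=0$ and $u=1$ the solution is $\min\{1,cs\}$, and $c=B/\E[\sigma_0(X)+\sigma_1(X)]$ if the cap is inactive. After the pilot, a pooled probability must lie between $\kappa\pi_1$ and $\kappa\pi_1+1-\kappa$. Accordingly, let
\[
\Pi(v)=[v]_{\kappa\pi_1}^{\kappa\pi_1+1-\kappa},\qquad b(c)=P\,\Pi(cs).
\]
The map $\Pi$ is nondecreasing and $1$-Lipschitz, so $b$ is nondecreasing and continuous.

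\begin{assumption}[The budget can be bracketed]\label{as:budget}
$b(0)<B<\sup_c b(c)$.
\end{assumption}

This is automatic for the pilot $\pi_1=B\in(0,1)$ if $\sigma_z>0$. The roots of $b(c)=B$ then form an interval $[c_*,c^*]\subset(0,\infty)$. By monotonicity, they all give the same function $\pi^\dagger=\Pi(cs)$ almost surely. By Theorem~\ref{thm:opt}, $\pi^\dagger$ is the best pooled probability attainable after the pilot.

\paragraph{Feasible two-batch design and estimator.} A \emph{pilot index} is a function $\hat s=\hat\sigma_Z(X)/\tilde e_Z(X)$, where $\hat\sigma_z^2$ and $\tilde e_z$ are fitted on first-batch records. A \emph{multiplier} is a number $\hat c\ge0$, computed from pilot indices and the $W_i$, such that
\begin{equation}\label{eq:budget}
\hat b(\hat c)=B+o_p(1),\qquad\text{where}\quad \hat b(c)=\frac1{|S|}\sum_{i\in S}\Pi(c\,\hat s_{(i)})(W_i).
\end{equation}
Here $S$ is a union of blocks, possibly the whole sample. The pilot index $\hat s_{(i)}$ is shared by the block of unit $i$ and is fitted without that block.

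Fold $k$ is sampled using an index $\hat s_k$ and a multiplier $\hat c_k$, and weighted using $\hat s_k'$ and $\hat c_k'$:
\begin{equation}\label{eq:design}
\hat p_{1,k}=\pi_1,\qquad \hat p_{2,k}=\frac{\Pi(\hat c_k\hat s_k)-\kappa\pi_1}{1-\kappa},\qquad \hat\pi_k=\Pi(\hat c_k'\hat s_k').
\end{equation}
Its realized pooled probability is $\hat q_k=\kappa_n\hat p_{1,k}+(1-\kappa_n)\hat p_{2,k}$. With outcome fits $\hat\mu_{z,k}$ and final propensity fits $\hat e_{z,k}$, the estimator is
\[
\hat\tau=\frac1n\sum_{t,k}\sum_{i\in\I_{t,k}}(\hat\psi_{1,t,k}-\hat\psi_{0,t,k})(O_i),\qquad
\hat\psi_{z,t,k}=\psi_z(\,\cdot\,;\hat\mu_{z,k},\hat e_{z,k},\hat\pi_k,\hat p_{t,k}).
\]
Call a quantity \emph{out-of-fold} if it is a function of $(O_i)_{i\notin\I_k}$. We require $\hat s_k'$ and $\hat e_{z,k}$ to be out-of-fold, and $\hat c_k'$ either to equal $\hat c_k$ or to be out-of-fold.

NGZ describe the design in two ways, and \eqref{eq:design} includes both.
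\begin{itemize}
\item \emph{Out-of-fold sampling}, as in their algorithm: $\hat s_k=\hat s_k'$, and one multiplier serves all folds.
\item \emph{In-fold sampling}, as in the CSBAE: $\hat s_k$ is fitted on $\I_{1,k}$. The multiplier may be shared, or computed within each fold.
\end{itemize}

\section{Analysis}\label{sec:analysis}

The following conditions apply to every arm $z$, fold $k$, and pilot fit.

\begin{assumption}[Consistent estimation]\label{as:cons}
The fits $\hat e_{z,k}$ and $\tilde e_z$ take values in $[\epsilon,1]$. Each of $\norm{\hat\mu_{z,k}-\mu_z}$, $\norm{\hat e_{z,k}-e_z}$, $\norm{\tilde e_z-e_z}$, and $\norm{\hat\sigma_z^2-\sigma_z^2}$ is $o_p(1)$.
\end{assumption}

\begin{assumption}[Product error rates]\label{as:rate}
\[
\norm{\hat\mu_{z,k}-\mu_z}\,\bigl\{\norm{\hat e_{z,k}-e_z}+\norm{\hat\pi_k(z,\cdot)-\hat q_k(z,\cdot)}\bigr\}=o_p(n^{-1/2}).
\]
\end{assumption}

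\begin{assumption}[Cross-fitting]\label{as:cf}
The outcome fit $\hat\mu_{z,k}$ is out-of-fold.
\end{assumption}

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Under Assumptions~\ref{as:id}--\ref{as:cf},
\[
\sqrt n\,(\hat\tau-\tau)\Rightarrow\mathcal N\bigl(0,V(\pi^\dagger)\bigr).
\]
\end{theorem}

The proof compares each fitted score directly with its limit. Step~1 computes the mean of the difference exactly. Step~2 bounds the fluctuation around that mean by monotonicity.

The conclusion is that of NGZ, and each hypothesis is implied by what they state or use in their proof. Their lemma on the convergence of $\hat\pi$ bounds the fitted propensities away from zero. It also assumes a unique root of the budget equation, which is stronger than Assumption~\ref{as:budget}. Their proof applies a product rate to the distance of the sampling rule, and of the weighting rule, from the finite-sample oracle design. The triangle inequality then gives Assumption~\ref{as:rate}. Assumption~\ref{as:cf} is the independence they use when conditioning on the training folds, and Section~\ref{sec:refit} removes it. Theorem~\ref{thm:clt} does not need their VC condition, weak-dependence condition, polynomial rate for $\hat\mu$, or uniform bounds on $\sigma_z^2$.

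\medskip
\noindent\textbf{Insights and improvements}

\textbf{1) When does the design need a rate?} Under out-of-fold sampling, $|\hat\pi_k-\hat q_k|\le|\kappa_n-\kappa|$. If the pilot has $\kappa n+O(\sqrt n)$ units, Assumption~\ref{as:rate} therefore reduces to the usual product rate for $\hat\mu$ and $\hat e$. The pilot variance model only has to be consistent.

\textbf{2) What does a shared multiplier cost?} A multiplier shared across folds depends on the evaluation fold, so it cannot be held fixed by conditioning on the other folds. Lemma~\ref{lem:mono} deals with this at the price of a constant factor in a vanishing remainder. For a multiplier independent of the evaluation block, Chebyshev's inequality would replace that lemma.

\subsection{Extension to refitted outcome models}\label{sec:refit}

Assumption~\ref{as:cf} holds if the outcome model is fitted on the other folds' pilot records. It also holds if the model is refitted on both batches of a CSBAE with independent folds. The full algorithm of NGZ, however, refits after out-of-fold sampling with a shared multiplier. Fold $k$ then influences which records are labeled elsewhere, and hence influences $\hat\mu_{z,k}$. Their VC condition and polynomial rate suffice to control this dependence.

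\begin{proposition}[Refitted outcome models]\label{prop:refit}
Theorem~\ref{thm:clt} remains true if Assumption~\ref{as:cf} is replaced by the following conditions. Each $\hat\mu_{z,k}$ is a function of the records $(W_i,R_i,R_iY_i)_{i\notin\I_k}$. The pilot fits $\hat\sigma_z^2$ and $\tilde e_z$ lie in fixed classes whose subgraphs have finite VC dimension. For some $r>0$,
\begin{equation}\label{eq:poly}
\norm{\hat\mu_{z,k}-\mu_z}^2+\frac1n\sum_{i\in\I_k}(\hat\mu_{z,k}-\mu_z)^2(X_i)=O_p(n^{-r}).
\end{equation}
\end{proposition}

Condition~\eqref{eq:poly} is the mean-squared error bound of NGZ, read both at a fresh point and at the evaluation points. Their proof uses it in both senses, and under Assumption~\ref{as:cf} the first implies the second. Without that assumption, the fresh-point reading alone is not enough for the conclusion to hold (Appendix~\ref{app:example}).

\section{Conclusion, limitations, and future work}

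Asymptotic normality of the two-batch estimator follows from double robustness and from monotonicity in the budget multiplier. The result is pointwise in $P$ and gives no finite-sample guarantee. Like the theorem it reproves, it concerns a binary treatment and annotation rules based on $(Z,X)$. We have not treated the text-dependent or continuous-treatment estimators that NGZ also propose. Designs with several interacting budget constraints would need a version of Lemma~\ref{lem:mono} with several parameters.

\begin{thebibliography}{99}

\bibitem[Bercu and Touati(2008)]{bercu}
Bercu B, Touati A (2008) Exponential inequalities for self-normalized martingales with applications. \emph{Annals of Applied Probability} 18(5):1848--1869.

\bibitem[Chae et~al.(2026)]{chae}
Chae W, Nwankwo E, Qin H, Zhou A (2026) Optimal expert annotation for evaluating sequential decision policies from text records. arXiv:2609.26707.

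\bibitem[Chernozhukov et~al.(2018)]{dml}
Chernozhukov V, Chetverikov D, Demirer M, Duflo E, Hansen C, Newey W, Robins J (2018) Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21(1):C1--C68.

\bibitem[Cook et~al.(2024)]{cook}
Cook T, Mishler A, Ramdas A (2024) Semiparametric efficient inference in adaptive experiments. \emph{Causal Learning and Reasoning}, 1033--1064 (PMLR).

\bibitem[Hahn et~al.(2011)]{hahn}
Hahn J, Hirano K, Karlan D (2011) Adaptive experimental design using the propensity score. \emph{Journal of Business \& Economic Statistics} 29(1):96--108.

\bibitem[Kato et~al.(2020)]{kato}
Kato M, Ishihara T, Honda J, Narita Y (2020) Efficient adaptive experimental design for average treatment effect estimation. arXiv:2002.05308.

\bibitem[Kluger and Bates(2026)]{kluger}
Kluger DM, Bates S (2026) M-estimation under two-phase multiwave sampling with applications to prediction-powered inference. arXiv:2602.16933.

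\bibitem[Li and Owen(2024)]{liowen}
Li HH, Owen AB (2024) Double machine learning and design in batch adaptive experiments. \emph{Journal of Causal Inference} 12(1):20230068.

\bibitem[Li and Simchi-Levi(2026)]{lisimchi}
Li J, Simchi-Levi D (2026) Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190.

\bibitem[Neyman(1934)]{neyman}
Neyman J (1934) On the two different aspects of the representative method. \emph{Journal of the Royal Statistical Society} 97(4):558--625.

\bibitem[Nwankwo et~al.(2025)]{ngz}
Nwankwo E, Goldkind L, Zhou A (2025) Optimal causal annotations: An application to casenotes in social services. arXiv:2502.10605.

\bibitem[Robins et~al.(1994)]{rrz}
Robins JM, Rotnitzky A, Zhao LP (1994) Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89(427):846--866.

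\bibitem[Sauer(1972)]{sauer}
Sauer N (1972) On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A} 13(1):145--147.

\bibitem[van~der Vaart(1998)]{vdv}
van~der Vaart AW (1998) \emph{Asymptotic Statistics} (Cambridge University Press).

\bibitem[van~der Vaart and Wellner(1996)]{vdvw}
van~der Vaart AW, Wellner JA (1996) \emph{Weak Convergence and Empirical Processes} (Springer).

\bibitem[Wang et~al.(2026)]{wang}
Wang S, Zhang W, Yang L, Li K (2026) Adaptive sampling of costly outcomes in randomized clinical trials. arXiv:2609.36387.

\bibitem[Zrnic and Cand\`es(2024)]{zrnic}
Zrnic T, Cand\`es EJ (2024) Active statistical inference. \emph{International Conference on Machine Learning}. arXiv:2403.03208.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Optimal annotation probability analysis}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The sum in $V(\pi)$ equals $P(s^2/\pi)$. The function $v\mapsto s^2/v+v/c^2$ decreases until $v=cs$ and increases afterwards, so $\pi^\circ=[cs]_\ell^u$ minimizes it on $[\ell,u]$. Integrating gives $V(\pi)-V(\pi^\circ)\ge(B-P\pi)/c^2\ge0$ for every feasible $\pi$.
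\end{proof}

\subsection{Estimation analysis}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
\textbf{Preliminaries.} All denominators below are bounded away from zero, and $C$ denotes a constant depending only on $\epsilon$ and $\kappa$. Let $p_1^\dagger=\pi_1$ and $p_2^\dagger=(\pi^\dagger-\kappa\pi_1)/(1-\kappa)$. The limiting scores $\psi_{z,t}=\psi_z(\,\cdot\,;\mu_z,e_z,\pi^\dagger,p_t^\dagger)$ satisfy
\[
\psi_{1,t}-\psi_{0,t}=\mu_1-\mu_0+\frac{(2Z-1)\,\one[U\le p_t^\dagger]\,(Y-\mu_Z)}{e_Z\,\pi^\dagger}.
\]
The last term has mean zero given $(W,U)$. This contrast therefore has mean $\tau$ and finite variance $v_t=\Var[\mu_1-\mu_0]+P\{p_t^\dagger s^2/(\pi^\dagger)^2\}$, and $\kappa v_1+(1-\kappa)v_2=V(\pi^\dagger)$. The i.i.d.\ central limit theorem, applied to the two independent batches, gives the theorem with limiting scores in place of fitted ones.

Now fix $z$ and $k$ and drop these subscripts. Let $\delta=\hat\mu-\mu$ and $D_t=\hat\psi_t-\psi_t$. Write $m_t=|\I_{t,k}|$, let $\PP_t$ be the average over this block, and put $\G_t=\sqrt{m_t}\,(\PP_t-P)$. It remains to show that both sums on the right of
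\[
\sum_t\sum_{i\in\I_{t,k}}D_t(O_i)=\sum_t m_t\,PD_t+\sum_t\sqrt{m_t}\;\G_tD_t
\]
are $o_p(\sqrt n)$.

\medskip
\noindent\textbf{Step 1 (the mean).} Integrating out $U$, $Y$, and $Z$ given $X$ yields
\[
PD_t=P\Bigl[\delta\Bigl(1-\frac{e\,\hat p_t}{\hat e\,\hat\pi}\Bigr)\Bigr],
\]
with $\hat p_t$ and $\hat\pi$ evaluated at $(z,X)$. This is affine in $\hat p_t$, so Assumption~\ref{as:prop} gives
\[
\sum_t m_t\,PD_t=|\I_k|\;P\Bigl[\delta\,\frac{\hat e\,\hat\pi-e\,\hat q}{\hat e\,\hat\pi}\Bigr]+O(\norm\delta).
\]
Since $|\hat e\hat\pi-e\hat q|\le|\hat e-e|+|\hat\pi-\hat q|$, this is $o_p(\sqrt n)$ by Cauchy--Schwarz and Assumption~\ref{as:rate}.

\medskip
\noindent\textbf{Step 2 (the fluctuation).} Replace $\hat c_k$ by a constant $c$ in \eqref{eq:design}, and call the resulting rules $\hat p_{t,c}$ and $\hat\pi_c$. (If $\hat c_k'$ is out-of-fold, then $\hat\pi_c=\hat\pi$.) Both are continuous and nondecreasing in $c$. These families, together with $\hat\mu$ and $\hat e$, are independent of block $\I_{t,k}$. Indeed, the only ingredient that may not be out-of-fold is $\hat s_k$, which uses the first batch and appears only when $t=2$.

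Put
\[
G_c=\frac{\one[Z=z](Y-\hat\mu)}{\hat e\,\hat\pi_c},\qquad G=\frac{\one[Z=z](Y-\mu)}{e\,\pi^\dagger}.
\]
Then $D_t=f_{\hat c_k}-g_{\hat c_k}$, where
\[
f_c=\delta+G_c-G,\qquad g_c=\one[U>\hat p_{t,c}]\,G_c-\one[U>p_t^\dagger]\,G.
\]
As $c$ grows, $G_c$ and $\one[U>\hat p_{t,c}]G_c$ move toward zero without changing sign. So $f_c$ and $g_c$ are monotone and right-continuous in $c$ at every point.

By Lemma~\ref{lem:bracket}, $\hat c_k$ lies in a deterministic interval $[c_n^-,c_n^+]$ with probability tending to one. Apply Lemma~\ref{lem:mono} on this interval, conditionally on the data outside the block, and then (F1). This gives $\G_tD_t=o_p(1)$, provided $\norm{f_c}$ and $\norm{g_c}$ are $o_p(1)$ at $c=c_n^\pm$.

To check this, let $\varepsilon=Y-\mu(X)$, which is square integrable. Each of the four functions has the form $h\varepsilon+h'\delta$, where $|h|,|h'|\le C$ and
\[
P|h|\le C\,P\bigl(|\hat e-e|+|\hat\pi_c-\pi^\dagger|+|\hat p_{t,c}-p_t^\dagger|\bigr)=o_p(1)
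\]
by Lemma~\ref{lem:bracket}. Here we used that, given $W$, the two indicators in $g_c$ differ with probability $|\hat p_{t,c}-p_t^\dagger|$. Finally, $\norm{h'\delta}=o_p(1)$, and for every $M$,
\[
\norm{h\varepsilon}^2\le CM^2\,P|h|+C^2P\bigl(\varepsilon^2\,\one[|\varepsilon|>M]\bigr).
\]
Let $n\to\infty$ and then $M\to\infty$.
\end{proof}

\section{Additional lemmas}\label{app:lemmas}

\subsection{Standard results}

Let $\G f=m^{-1/2}\sum_{i\le m}\{f(O_i)-Pf\}$, and let $\xi_i$ be independent fair signs, independent of the data.
\begin{itemize}
\item[(F1)] \emph{Conditional Markov inequality.} If $T_n\ge0$ and $\E[T_n\mid\mathcal F_n]=o_p(1)$ for some $\sigma$-fields $\mathcal F_n$, then $T_n=o_p(1)$.
\item[(F2)] \emph{Symmetrization} \citep[Lemma~2.3.1]{vdvw}. Over a countable class of integrable functions, $\E\sup_f|\G f|\le2m^{-1/2}\,\E\sup_f|\sum_{i\le m}\xi_if(O_i)|$.
\item[(F3)] \emph{Doob's inequality.} For real $x_1,\dots,x_m$, $\E\max_{j\le m}|\sum_{i\le j}\xi_ix_i|\le2(\sum_ix_i^2)^{1/2}$.
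\end{itemize}

\subsection{Lemmas}

\begin{lemma}[Monotone families]\label{lem:mono}
Let $f_c\in L^2(P)$ for $c\in[a,a']$. Suppose that for each $o$, the map $c\mapsto f_c(o)$ is right-continuous and monotone, in a direction that may depend on $o$. Then
\[
\E\sup_c|\G f_c|\le5\norm{f_a}+4\norm{f_{a'}}.
\]
\end{lemma}

\begin{proof}
By right-continuity, countably many $c$ suffice. Write $f_c=f_a+F\lambda_c$, where $F=f_{a'}-f_a$ and $\lambda_c\in[0,1]$ is nondecreasing in $c$. Given the data and $v\in(0,1)$, the sets $\{i:\lambda_c(O_i)>v\}$ are nested. They are therefore initial segments of a single ordering of the sample. Since $\lambda_c=\int_0^1\one[\lambda_c>v]\,dv$, (F2) and (F3) give
\[
\E\sup_c|\G(F\lambda_c)|\le\frac2{\sqrt m}\int_0^1\E\sup_c\Bigl|\sum_{i:\,\lambda_c(O_i)>v}\xi_iF(O_i)\Bigr|\,dv
\le\frac4{\sqrt m}\,\E\Bigl(\sum_iF(O_i)^2\Bigr)^{1/2}\le4\norm F.
\]
Add $\E|\G f_a|\le\norm{f_a}$.
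\end{proof}

\begin{lemma}[Bracketing the multiplier]\label{lem:bracket}
Under Assumptions~\ref{as:id}--\ref{as:cons}, there are deterministic $c_n^-\uparrow c_*$ and $c_n^+\downarrow c^*$ such that all the multipliers lie in $[c_n^-,c_n^+]$ with probability tending to one. For each pilot index $\hat s$,
\[
\sup_{c\in[c_n^-,c_n^+]}P|\Pi(c\hat s)-\pi^\dagger|=o_p(1).
\]
\end{lemma}

\begin{proof}
Since $|\hat\sigma_Z-\sigma_Z|^2\le|\hat\sigma_Z^2-\sigma_Z^2|$,
\[
P|\hat s-s|\le\epsilon^{-1}\norm{\hat\sigma_Z-\sigma_Z}+\epsilon^{-2}\norm{\sigma_Z}\,\norm{\tilde e_Z-e_Z}=o_p(1).
\]
Fix $c$. Because $\Pi$ is $1$-Lipschitz, (F1) applied in each block shows that replacing $\hat s_{(i)}$ by $s$ in \eqref{eq:budget} changes $\hat b(c)$ by $o_p(1)$. The law of large numbers then gives $\hat b(c)\to_p b(c)$. This limit is below $B$ for $c<c_*$ and above $B$ for $c>c^*$. As $\hat b$ is nondecreasing, the distance from $\hat c$ to $[c_*,c^*]$ is $o_p(1)$. Widening this interval by a margin that tends to zero slowly enough gives $c_n^\pm$. Finally,
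\[
P|\Pi(c_n^+\hat s)-\pi^\dagger|\le P|c_n^+\hat s-c^*s|=o_p(1),
\]
and likewise at $c_n^-$ with $c_*$. For intermediate $c$, $\Pi(c\hat s)$ lies between these two functions.
\end{proof}

\section{Additional results on refitting}

Nothing in this appendix is used for Theorem~\ref{thm:clt}.

\subsection{Proof of Proposition~\ref{prop:refit}}

Keep the notation of Appendix~\ref{app:main}. Only Step~2 used Assumption~\ref{as:cf}. Write
\[
D_t=D_t^0+\delta\,(1-H_{\hat c_k}),\qquad H_c=\frac{\one[Z=z]\,\one[U\le\hat p_{t,c}]}{\hat e\,\hat\pi_c},
\]
where $D_t^0$ is $D_t$ with $\mu$ in place of $\hat\mu$. Step~2 applies to $D_t^0$. We show that the other term is close to one of polynomially many functions, and then take a union bound.

\medskip
\noindent\textbf{Step 1 (rounding).} Work on the event that all multipliers lie in $[c_*/2,2c^*]$. Capping the pilot fits $\hat\sigma_z$ at $2/c_*$ changes no rule $\Pi(c\hat s)$ with $c\ge c_*/2$, because $\Pi$ is constant on $[1,\infty)$. After capping, the rules are Lipschitz in $(c,\hat\sigma_z,\tilde e_z)$ for bounded $c$, with a constant that does not depend on $n$.

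Round each multiplier up to a multiple of $n^{-2}$, and let $\bar c$ be the rounded $\hat c_k$. For units outside fold $k$, also round up the values $\hat\sigma_z(X_i)$ and $\tilde e_z(X_i)$. Every second-batch probability moves by $O(n^{-2})$. The old and new probabilities are independent of the second-batch seeds, so the chance that any label changes is $O(1/n)$. Assume that none does.

The rounded values of a fit are determined by which of $O(n^3)$ grid points above $(X_i)_{i\notin\I_k}$ lie in its subgraph. A class of sets of VC dimension $d$ picks out at most $(L+1)^d$ subsets of any $L$ points \citep{sauer}. Hence the training set of $\hat\mu$ belongs to a list of $n^{O(1)}$ data sets determined by $(O_i)_{i\notin\I_k}$. It follows that $\bar f=\delta(1-H_{\bar c})$ belongs to a list of at most $N=n^{O(1)}$ functions, and this list is independent of block $\I_{t,k}$. Also,
\[
\bigl|\G_t\{\delta(H_{\hat c_k}-H_{\bar c})\}\bigr|\le O(n^{-3/2})\,(\PP_t|\delta|+P|\delta|)=o_p(1).
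\]

\medskip
\noindent\textbf{Step 2 (union bound).} We follow an argument of \citet{bercu}. For real $x$, $e^{x-x^2/2}\le1+x+x^2/2$. Take $x=\theta f(O_i)/\sqrt{m_t}$ for a fixed $f\in L^2(P)$ and real $\theta$. Taking expectations, using $1+y\le e^y$, and multiplying over the block gives
\[
\E\exp\bigl\{\theta\,\G_tf-\tfrac12\theta^2(\PP_tf^2+Pf^2)\bigr\}\le1.
\]
Condition on the data outside the block, and apply Markov's inequality with $\theta=\pm n^{r/2}$. With probability at least $1-2/n$, every square-integrable $f$ in the list satisfies
\[
|\G_tf|\le n^{-r/2}\log(nN)+\tfrac12n^{r/2}(\PP_tf^2+Pf^2).
\]
Since $|\bar f|\le C|\delta|$, condition~\eqref{eq:poly} gives $\G_t\bar f=O_p(n^{-r/2}\log n)=o_p(1)$. \qed

\subsection{Why the evaluation points matter}\label{app:example}

This example shows that the second term of \eqref{eq:poly} cannot be dropped. Use out-of-fold sampling with $K=2$, equal blocks, and $\kappa=B=\pi_1=1/2$. Let $X\sim\mathrm{Unif}[0,1]$, $Z\sim\mathrm{Bern}(1/2)$, and $Y(0)=Y(1)\sim\mathcal N(0,1)$ be independent. Set all propensity fits to $1/2$. Then $\pi^\dagger=1/2$.

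For $j\le n^{0.3}$, choose disjoint intervals $A_j$ and $T_j$ of lengths $n^{-1.2}$ and $n^{-0.95}$. With probability tending to one, no $A_j$ contains two of the $X_i$, and some $A_j$ contains one from $\I_{1,1}$. Let $J$ be the first such index, or $1$ if there is none. Let the variance fit be $1-\one_{T_J}$ for use in fold 2, and $1$ for use in fold 1.

Let $\rho$ be the fraction of all units that lie in fold 2 and have $X_i\in T_J$, so that $\E\rho^2=O(n^{-1.9})$. Solving the budget equation on the whole sample gives the pooled probability $1/4$ on $T_J$ in fold 2, and $1/2+\rho/(4-4\rho)$ elsewhere. Thus $T_J$ receives no label in $\I_{2,2}$. With probability tending to one, every other $T_j$ does. Let $\hat J$ be the first $j$ for which $T_j$ receives none. Set $\hat\mu_{1,1}=n^{0.55}\one_{A_{\hat J}}$, which uses only the records of fold 2, and set the other outcome fits to zero.

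The pilot fits are consistent and lie in VC classes. We have $\norm{\hat\mu_{1,1}-\mu_1}=n^{-0.05}$ and $\norm{\hat\pi_k-\pi^\dagger}=O_p(n^{-0.475})$, so all the fresh-point rates of NGZ hold. Given the covariates and the other fold, each score error has mean $O(n^{0.55}\rho)$. This has $L^2$ norm $O(n^{-0.4})$, which meets the $o_p(n^{-1/4})$ bound in their weak-dependence condition.

Yet the single unit in $A_J$ adds $n^{0.55}(1-H)$ to $n\hat\tau$, where its weight $H$ is either $0$ or at least $2$. Without this term, the estimation error is $O_p(n^{-1/2})$ by Theorem~\ref{thm:clt}. Hence $\sqrt n\,|\hat\tau-\tau|\to\infty$ in probability.

\end{document}
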